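# Proof of the Worst-Case Trade-off Between the Number and the Magnitude of Deviations from a Group Symmetry in a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This manuscript determines how far the bound of (Zinkevich & Balch, 2001a) can be improved when large deviations from symmetry are rare. That bound says that an asymmetric Markov decision process (MDP) has a symmetric policy which loses at most

$$\frac{\Delta R}{1-\gamma}+\frac{|R|\,\Delta T\,\gamma}{(1-\gamma)(1-(1-\Delta T)\gamma)},$$

where $\Delta R$ and $\Delta T$ are the *largest* asymmetries of the rewards and transitions, and $|R|$ is the range of the rewards. Its authors conclude that the magnitude of the deviations matters and that their number does not. From the worst starting state, one deviation can indeed do as much harm as many. We ask what happens from a typical state, that is, when the loss is averaged over an equivalence class.

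We consider finite discounted MDPs whose symmetry is given by a finite group. Deviations are measured from an exactly symmetric reference MDP whose classes can all reach one another. The answer is governed by one number,

$$p^*=\max_\eta\frac{I(\eta)}{K(\eta)+\ln(1/\gamma)}.$$

Here $\eta$ ranges over stationary laws of a triple (state, action, next state). The term $I$ is the information that the action carries about the next state, and $K$ is the divergence of $\eta$ from the reference dynamics. When $p^*>1$, we prove the following.

- The largest deviation can be replaced by the $L^p$ average of the deviations, in a bound linear in that average, if and only if $p>p^*$.
- If deviations of magnitude at most $\varepsilon\le1$ occupy a fraction $\rho$ of each class, the worst-case average loss of the best symmetric policy is $\Theta(\varepsilon\rho^{1/p^*})$ as $\rho\to0$.

The upper bounds hold for every finite group. The lower bounds hold for every communicating transition function with $p^*>1$, the worst case being taken over symmetric MDPs with the same local dynamics (its *covers*). The constants depend on $\gamma$ and on those dynamics, but not on the cover.

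The proof has four steps:

1. Compare the given MDP (MDP I) with the reference (MDP II), and bound the loss by the amount of deviation that a policy can collect.
2. Inflate the transition function of MDP II, and express its growth rate through $I$ and $K$.
3. Use this growth rate to prove both upper bounds.
4. Construct a cover (MDP III) in which an asymmetric policy achieves this growth rate, and deduce both lower bounds.

The closest later bounds also use the largest deviation. Lobel and Parr (2024) give the optimal bound of that kind for policy evaluation, and Park et al. (2025) treat approximate group symmetries. Chang et al. (2026) study symmetries that are broken only locally, but bound the resulting error by the supremum of the local deviations.

Bounds in $L^p$ are known for approximate dynamic programming in terms of concentrability coefficients (Munos, 2007; Scherrer et al., 2015), and Lemma 5 below belongs to that family. To our knowledge, the exact threshold, the bound at the threshold (Lemma 6) and the matching examples are new. Tools borrowed from information theory are credited where they are used.

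## 2 MDP II: Symmetric Reference

Let MDP I be a finite MDP $(\mathcal S,\mathcal A,T,R)$ with rewards in $[0,1]$ and discount $\gamma\in(0,1)$. A finite group $G$ acts on $\mathcal S$ and on $\mathcal A$. Its orbits on $\mathcal S$ are the **classes**. MDP II is any MDP $(\mathcal S,\mathcal A,T_0,R_0)$ such that for all $g\in G$,

$$T_0(gs,ga,gs')=T_0(s,a,s'),\qquad R_0(gs,ga)=R_0(s,a).$$

Policies are stationary and may randomize. A policy $\sigma$ is **symmetric** if $\sigma(ga\mid gs)=\sigma(a\mid s)$. A function on $\mathcal S$ is symmetric if it is constant on classes. We write $V^I_\sigma$ and $V^{II}_\sigma$ for the values of $\sigma$, and $V^*$ for the optimal value of MDP I.

Call $s'$ a **successor** of $s$ if $T_0(s,a,s')>0$ for some $a$. We assume throughout that **the classes communicate**: every class can be reached from every class by a chain of successors.

**Definition 1** *The **deviation** at $s$ is*

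$$\Delta(s)=\max_a\Big(|R(s,a)-R_0(s,a)|+\frac{\gamma}{1-\gamma}\cdot\frac12\sum_{s'}|T(s,a,s')-T_0(s,a,s')|\Big).$$

*For a function $f$, let $\langle f\rangle_c$ be its average over the class $c$, and let $\|f\|_p=\max_c\langle|f|^p\rangle_c^{1/p}$.*

We compare transitions state by state, whereas $\Delta T$ compares only the masses of classes. This is needed if the number of deviations is to matter. A transition function with $\Delta T=0$ can send all the mass that enters a class to its one deviating state.

Let $sym$ choose uniformly among the optimal actions of MDP II. It is symmetric, because the optimal action values of MDP II are symmetric (Zinkevich & Balch, 2001b). Define

$$(Bf)(s)=\max_a\sum_{s'}T_0(s,a,s')f(s').$$

Let $W$ be the optimal value for the transitions $T_0$ and the reward $\Delta$, so that $W=\Delta+\gamma BW$.

**Lemma 1** *For all $s$, $\;0\le V^*(s)-V^I_{sym}(s)\le 2W(s)$.*

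**Proof:** This is the usual simulation argument. For a policy $\sigma$, let $T^\sigma,T_0^\sigma,R^\sigma,R_0^\sigma$ be its transition matrices and reward vectors. Subtracting the two Bellman equations gives

$$V^I_\sigma-V^{II}_\sigma=\sum_{t\ge0}\gamma^t(T_0^\sigma)^t\Big(R^\sigma-R_0^\sigma+\gamma(T^\sigma-T_0^\sigma)V^I_\sigma\Big).$$

Since $0\le V^I_\sigma\le1/(1-\gamma)$, the last factor is at most $\Delta$ in absolute value. Hence $|V^I_\sigma-V^{II}_\sigma|\le W$. If $\sigma^*$ is optimal in MDP I, then

$$V^*\le V^{II}_{\sigma^*}+W\le V^{II}_{sym}+W\le V^I_{sym}+2W.\qquad■$$

## 3 The Inflated Transition Function

Why should rare deviations be costly? A symmetric policy started uniformly on a class of MDP II stays uniform within classes, so it meets them rarely. The optimal policy, however, can steer towards the favorable ones. We need to measure how well it can steer.

Zinkevich and Balch shrink a family of distributions to their common minimum. We instead enlarge a family to a power mean. Fix $\theta\in(0,1)$, and put $p=1/\theta$ and $\alpha=1/(1-\theta)$. For a distribution $P$ on $\mathcal A$ and a function $u\ge0$, define

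$$m_P(s,s')=\Big(\sum_aP(a)\,T_0(s,a,s')^\alpha\Big)^{1/\alpha},\qquad (\Lambda u)(s)=\max_P\sum_{s'}m_P(s,s')\,u(s').$$

For $u=1$, the last sum is the one in the strong converse of channel coding (Arimoto, 1973). From now on, sums over $s'$ run over the successors of $s$.

**Lemma 2** *There are $\lambda>0$ and a symmetric function $u$ with $\min u=1$ and $\Lambda u=\lambda u$. Let $P_s$ attain the maximum in $(\Lambda u)(s)$, and write $m(s,s')=m_{P_s}(s,s')$. Then $m(gs,gs')=m(s,s')$, and $m(s,s')>0$ for every successor $s'$. Moreover, for every $a$,*

$$\sum_{s'}T_0(s,a,s')^\alpha\, m(s,s')^{1-\alpha}\,u(s')\le\lambda u(s),\tag{1}$$

*with equality if $P_s(a)>0$.*

**Proof:** The map $\Lambda$ is continuous and positively homogeneous, and it preserves symmetric functions. Taking $P$ uniform shows that $(\Lambda u)(s)>0$ whenever $u$ is positive at a successor of $s$. Since the classes communicate, $\Lambda u\ne0$ for every nonzero symmetric $u\ge0$.

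Apply Brouwer's theorem to $u\mapsto\Lambda u/\sum_s(\Lambda u)(s)$ on the simplex of symmetric $u\ge0$ with sum 1. This gives $\Lambda u=\lambda u$ with $\lambda>0$. Positivity of $u$ passes from each state to its predecessors, so $u>0$ everywhere. Rescale so that $\min u=1$.

Fix $s$ and let $F(P)=\sum_{s'}m_P(s,s')u(s')$. This is a strictly concave function of the vector $(m_P(s,s')^\alpha)_{s'}$, which is linear in $P$. Thus all maximizers give the same $m(s,\cdot)$. The image of $P_s$ under $g$ is a maximizer at $gs$, so $m(gs,gs')=m(s,s')$.

Suppose that $m(s,s')=0$ although $T_0(s,a,s')>0$. Moving a fraction $\delta$ of $P_s$ onto $a$ gains an amount of order $\delta^{1/\alpha}$ and loses $O(\delta)$. For small $\delta$ this contradicts maximality.

Therefore $F$ is differentiable at $P_s$, and the left side of (1) equals $\alpha\,\partial F/\partial P(a)$. At a maximum over the simplex, this derivative takes its largest value at every $a$ with $P_s(a)>0$. The average of the left side of (1) under $P_s$ is $F(P_s)=\lambda u(s)$, which proves (1). ■

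Normalizing gives a probability transition matrix,

$$q(s,s')=\frac{m(s,s')\,u(s')}{\lambda u(s)}.$$

It is invariant under $G$, so it induces an irreducible chain $\bar q$ on the classes. Averaging $(qf)(gs)=\sum_{s'}q(s,s')f(gs')$ over $g$ gives

$$\langle qf\rangle_c=\sum_{c'}\bar q(c,c')\,\langle f\rangle_{c'}.\tag{2}$$

Spread the stationary distribution of $\bar q$ uniformly over each class, and call the result $\nu$. By (2), $\nu$ is stationary for $q$. Our bounds use the two constants

$$\kappa=\max u,\qquad \mu=\min_c\nu(c)>0.$$

Like $\lambda$, they depend on $\theta$. If there is only one class, both equal 1.

**Definition 2** *A **flow** is a distribution $\eta$ on the triples $(s,a,s')$ with $T_0(s,a,s')>0$, under which $s$ and $s'$ have the same law. Define*

$$I(\eta)=\mathbb E_\eta\ln\frac{\eta(s'\mid s,a)}{\eta(s'\mid s)},\qquad K(\eta)=\mathbb E_\eta\ln\frac{\eta(s'\mid s,a)}{T_0(s,a,s')},\qquad p^*=\max_\eta\frac{I(\eta)}{K(\eta)+\ln(1/\gamma)}.$$

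The flows form a compact set on which $I$ and $K$ are continuous and nonnegative, so the maximum exists. The next identity is an analogue, for MDPs, of the variational form of the strong converse exponent (Dueck & Körner, 1979).

**Lemma 3** *We have $\ln\lambda=\max_\eta\big(\theta I(\eta)-K(\eta)\big)$. Consequently $\gamma\lambda<1$ if $p>p^*$, and $\gamma\lambda=1$ if $p=p^*$.*

**Proof:** Fix a flow $\eta$. At each $s$ in its support, use $P=\eta(\cdot\mid s)$ in the definition of $\Lambda$. Two applications of Jensen's inequality give

$$\ln(\lambda u(s))\ge\mathbb E_\eta\Big[\ln\frac{m_P(s,s')\,u(s')}{\eta(s'\mid s)}\;\Big|\;s\Big],$$

$$\ln m_P(s,s')\ge\frac1\alpha\,\mathbb E_\eta\Big[\ln\frac{\eta(a\mid s)\,T_0(s,a,s')^\alpha}{\eta(a\mid s,s')}\;\Big|\;s,s'\Big].$$

Combine these and take expectations. The terms in $u$ cancel, because $s$ and $s'$ have the same law. By Bayes' rule, $\mathbb E_\eta\ln\big(\eta(a\mid s,s')/\eta(a\mid s)\big)=I(\eta)$. Hence

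$$\ln\lambda\ge\mathbb E_\eta\ln\frac{T_0(s,a,s')}{\eta(s'\mid s)}-\frac{I}{\alpha}=(I-K)-(1-\theta)I=\theta I-K.$$

For equality, take

$$\eta(s,a,s')=\nu(s)\,q(s,s')\,\frac{P_s(a)\,T_0(s,a,s')^\alpha}{m(s,s')^\alpha}.$$

This is a flow with $\eta(s'\mid s)=q(s,s')$. The equality case of (1) gives $\eta(a\mid s)=P_s(a)$. The two ratios to which Jensen's inequality was applied then equal $\lambda u(s)$ and $m(s,s')^\alpha$, so both inequalities are equalities.

Finally, $\ln(\gamma\lambda)=\max_\eta\big(\theta I-K-\ln(1/\gamma)\big)$ has the sign of $\theta p^*-1$. ■

## 4 Bounds on the Loss

We first show that, after weighting by $u$, one step of steering gains at most a factor of $\lambda$.

**Lemma 4** *For every $f\ge0$, pointwise, $\;(Bf/u)^p\le\lambda^p\,q\big((f/u)^p\big)$.*

**Proof:** Fix $s$ and $a$. Hölder's inequality with respect to $q(s,\cdot)$ gives

$$\sum_{s'}T_0(s,a,s')f(s')\le\Big(\sum_{s'}q(s,s')^{1-\alpha}\,T_0(s,a,s')^\alpha\, u(s')^\alpha\Big)^{1/\alpha}\Big(\sum_{s'}q(s,s')\frac{f(s')^p}{u(s')^p}\Big)^{1/p}.$$

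The first sum on the right is $(\lambda u(s))^{\alpha-1}$ times the left side of (1). It is therefore at most $(\lambda u(s))^\alpha$. Now maximize over $a$. ■

**Lemma 5** *If $\max(1,p^*)<p<\infty$ and $\theta=1/p$, then $\|W\|_p\le\kappa\|\Delta\|_p/(1-\gamma\lambda)$.*

**Proof:** Lemma 4 and (2) give $\|BW/u\|_p\le\lambda\|W/u\|_p$. Since $W=\Delta+\gamma BW$,

$$\|W/u\|_p\le\|\Delta/u\|_p+\gamma\lambda\|W/u\|_p.$$

Use $\gamma\lambda<1$ and $1\le u\le\kappa$. ■

At $p=p^*$ this argument gives nothing. Nevertheless, the exponent $1/p^*$ survives when the deviations are confined to a small set, without even a logarithmic loss.

**Lemma 6** *Let $p^*>1$ and $\theta=1/p^*$. Suppose that $\Delta\le\varepsilon$, and that $\Delta=0$ outside a set $D$ containing at most a fraction $\rho$ of each class. Then*

$$\|W\|_1\le\frac{\varepsilon\,\kappa}{(1-\gamma)(1-\theta)}\left(\frac{3\rho}{(1-\gamma)\mu}\right)^{\theta}.$$

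**Proof:** Let $\tau$ be the first time in $D$. Let $U(s)$ be the largest value of $\mathbb E\gamma^\tau$ that a policy can achieve from $s$ in MDP II. Then $W\le\varepsilon U/(1-\gamma)$. Also $U=1$ on $D$, and $U=\gamma BU$ outside $D$.

For $t>0$, put $F_t=\big((U-t)_+/u\big)^p$. Outside $D$,

$$U-\gamma t=\gamma B(U-t)\le\gamma B\big((U-t)_+\big).$$

Since $\gamma\lambda=1$, Lemma 4 gives $F_{\gamma t}\le qF_t$ outside $D$. On $D$ we have $F_{\gamma t}\le1$. Integrate against $\nu$, which is stationary for $q$ and has $\nu(D)\le\rho$:

$$\sum_s\nu(s)\big(F_{\gamma t}(s)-F_t(s)\big)\le\rho.\tag{3}$$

Every term of this sum is nonnegative. Fix $y>0$ and take $t=\theta y$. Wherever $U\ge y$, convexity gives

$$(U-\gamma t)^p-(U-t)^p\ge p(U-t)^{p-1}(1-\gamma)t\ge(1-\theta)^{p-1}(1-\gamma)y^p\ge\frac{(1-\gamma)y^p}{3}.$$

The last step uses $(1-1/p)^{p-1}\ge1/e$. So (3) implies

$$\nu\{U\ge y\}\le\frac{3\kappa^p\rho}{(1-\gamma)y^p}.$$

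Put $b=\kappa\big(3\rho/((1-\gamma)\mu)\big)^\theta$. In any class, the fraction of states with $U\ge y$ is at most $(b/y)^p$. Hence

$$\langle U\rangle_c\le\int_0^\infty\min\{1,(b/y)^p\}\,dy=\frac{b}{1-\theta}.\qquad■$$

## 5 MDP III: A Cover with One Special Token

Can a policy really steer as well as Lemma 4 allows? We show that it can, whatever the local dynamics, provided that we may choose how they fit together globally.

Let $T_X$ be a transition function on a finite set $X$, with $d$ actions, in which every state can reach every state. Apply Section 3 to $T_X$ with the trivial group. Assume $p^*>1$ and fix $\theta=1/p^*$, so that $\gamma\lambda=1$.

**Definition 3** *A **cover** of $T_X$ is given by a finite group $G$ and an element $\varphi_{xx'}\in G$ for each $x$ and each successor $x'$ of $x$. Its states are $X\times G$. From $(x,h)$, action $a$ leads to $(x',\varphi_{xx'}h)$ with probability $T_X(x,a,x')$. The group acts by $g(x,h)=(x,hg^{-1})$ and fixes the actions.*

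A cover is exactly symmetric, and its classes $\{x\}\times G$ communicate. On symmetric functions, its operator $\Lambda$ is that of $T_X$. Therefore $u$, $\lambda$, $\kappa$ and $\mu$ carry over to every cover. By the last line of the proof of Lemma 3, so does $p^*$.

We will take $G$ to be the group of permutations of $\{1,\dots,N\}$. Think of $N$ interchangeable tokens on $N$ cells, with token $k$ on cell $h(k)$. Each transition permutes the cells, and the symmetry renames the tokens. Only token 1 will affect the reward.

The permutations must let a policy drive this token towards the low-numbered cells, despite the noise in the transitions. The construction resembles asymmetric numeral systems (Duda, 2013) and posterior matching (Shayevitz & Feder, 2011). An action is read from the cell number according to a prior, and is then written back according to the posterior.

**Lemma 7** *Let $N\ge1$. For each $x\in X$ there are a set $D_x$ of at most $d^2$ cells, actions $a_x(i)$, numbers $z_x(i)\in[i,\,i+d-1]$, and permutations $\varphi_{xx'}$ of the cells, with the following property. The function $v(x,i)=u(x)\,z_x(i)^{-\theta}$ satisfies*

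$$\gamma\sum_{x'}T_X(x,a_x(i),x')\;v\big(x',\varphi_{xx'}(i)\big)\ge v(x,i)\qquad\text{for all }i\notin D_x.\tag{4}$$

**Proof:** List the pairs $(a,j)$, with $P_x(a)>0$ and $j=1,2,\dots$, in nondecreasing order of $j/P_x(a)$. Let $(a_x(i),j_x(i))$ be the $i$th pair, and let $z_x(i)$ be its ratio. The number of pairs with ratio at most $t$ is $\sum_a\lfloor tP_x(a)\rfloor$, which lies in $(t-d,t]$. Hence $i\le z_x(i)\le i+d-1$. Let $D_x=\{i\le N: j_x(i)\le d\}$, which has at most $d^2$ elements.

Fix a successor $x'$ of $x$, and define the distribution

$$P'(a)=\frac{P_x(a)\,T_X(x,a,x')^\alpha}{m(x,x')^\alpha}.$$

Give every cell $i\notin D_x$ with $P'(a_x(i))>0$ the *deadline*

$$w(i)=\frac{j_x(i)}{P'(a_x(i))}=z_x(i)\left(\frac{m(x,x')}{T_X(x,a_x(i),x')}\right)^{\alpha}.$$

Sort these cells by deadline, and let $\varphi_{xx'}$ send the $k$th of them to cell $k$. Extend this injection to a permutation in any way.

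Suppose that the $k$th of these cells is $i$, with deadline $w$. Each of the first $k$ corresponds to a different pair $(a,j)$ with $d<j\le wP'(a)$. So

$$k\le\sum_a\big(wP'(a)-d\big)_+\le w-d,$$

where the second step holds because at least one term is positive. It follows that $z_{x'}(\varphi_{xx'}(i))\le k+d-1<w(i)$.

Now let $i\notin D_x$ and $a=a_x(i)$. Since $\alpha\theta=\alpha-1$,

$$\sum_{x'}T_X(x,a,x')\,v\big(x',\varphi_{xx'}(i)\big)\ge z_x(i)^{-\theta}\sum_{x'}T_X(x,a,x')^\alpha\, m(x,x')^{1-\alpha}\,u(x').$$

Because $P_x(a)>0$, equality holds in (1), and the right side is $\lambda v(x,i)$. Multiplying by $\gamma=1/\lambda$ gives (4). ■

Given a function $r(x,i)\in[0,1]$, let **MDP III** be the cover defined by these permutations, with reward $r(x,h(1))$ at $(x,h)$. Its reference has the same transitions and zero reward. Thus MDP III is an instance of MDP I with $\Delta=r$.

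Let the *steering policy* play $a_x(h(1))$, and let $\tau$ be the first time at which $h(1)\in D_x$. Write $v_t$ for the value of $v(x,h(1))$ at time $t$. By (4), under the steering policy $\gamma^{t\wedge\tau}v_{t\wedge\tau}$ is a submartingale. Also,

$$(N+d)^{-\theta}\le v(x,i)\le\kappa\, i^{-\theta}.\tag{5}$$

A symmetric policy, by contrast, chooses its action as a function of $x$ alone. If the initial $h$ is uniform, then $h$ is uniform at every time, even conditionally on the sequence of $x$'s. So for every symmetric $\sigma$ and every class $c$,

$$\langle V_\sigma\rangle_c\le\frac1{1-\gamma}\max_x\frac1N\sum_{i=1}^Nr(x,i).\tag{6}$$

**Lemma 8** *Let $\varepsilon,\rho\in(0,1]$ and $N=\lceil d^2/\rho\rceil$. Let $r(x,i)=\varepsilon$ for $i\in D_x$, and $r(x,i)=0$ otherwise. Then the deviation is nonzero on at most a fraction $\rho$ of each class. For every symmetric $\sigma$ and every class $c$,*

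$$\langle V^*-V_\sigma\rangle_c\ge\frac{\varepsilon}{\kappa}\Big(\frac{\rho}{3d^2}\Big)^\theta-\frac{\varepsilon\rho}{1-\gamma}.$$

**Proof:** The fraction is at most $d^2/N\le\rho$. The submartingale property and (5) give $(N+d)^{-\theta}\le\kappa\,\mathbb E\gamma^{t\wedge\tau}$ for all $t$. Let $t\to\infty$. From every state,

$$V^*\ge\varepsilon\,\mathbb E\gamma^\tau\ge\varepsilon(N+d)^{-\theta}/\kappa.$$

Now use $N+d\le3d^2/\rho$ and (6). ■

**Lemma 9** *Let $r=v/\kappa$. There is a constant $C_0>0$, independent of $N$, such that for all large $N$, every symmetric $\sigma$ and every class $c$,*

$$\langle V^*-V_\sigma\rangle_c\ge C_0\,(\ln N)^{1-\theta}\,\|\Delta\|_{p^*}.$$

**Proof:** By (5), $r(x,i)\le i^{-\theta}$. With (6), this gives

$$\|\Delta\|_{p^*}\le\Big(\frac{1+\ln N}{N}\Big)^\theta,\qquad\langle V_\sigma\rangle_c\le\frac{N^{-\theta}}{(1-\theta)(1-\gamma)}.$$

Since $p^*>1$, we have $|X|\ge2$. Put $L=\lfloor\log_{|X|}(N/(2d^2))\rfloor$. From a given $x$, there are at most $|X|^L$ paths in $X$ with fewer than $L$ steps. Each path determines a permutation of the cells, so it carries at most $d^2$ starting cells into the set $D_{x'}$ at its endpoint $x'$.

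Hence, for at least half of the starting cells, $\tau\ge L$ with certainty. From such a start, $\mathbb E\gamma^tv_t\ge(N+d)^{-\theta}$ for every $t<L$. Therefore

$$\langle V^*\rangle_c\ge\frac{L\,(N+d)^{-\theta}}{2\kappa}.$$

As $L$ has order $\ln N$, comparing the three estimates proves the lemma. ■

We can now state the main theorem.

**Theorem 1** *Let MDP I be finite, with rewards in $[0,1]$. Let its deviation $\Delta$ be measured from a reference that is symmetric under a finite group and whose classes communicate. Then one symmetric policy $sym$ satisfies both of the following.*

*(a) If $\max(1,p^*)<p<\infty$, then with $\kappa,\lambda$ taken at $\theta=1/p$,*

$$\|V^*-V_{sym}\|_p\le\frac{2\kappa}{1-\gamma\lambda}\,\|\Delta\|_p.$$

*(b) If $p^*>1$, and $\Delta$ is at most $\varepsilon$ and is nonzero on at most a fraction $\rho$ of each class, then with $\kappa,\mu$ taken at $\theta=1/p^*$,*

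$$\|V^*-V_{sym}\|_1\le\frac{2\kappa}{(1-\gamma)(1-\theta)}\Big(\frac{3}{(1-\gamma)\mu}\Big)^{\theta}\,\varepsilon\rho^{\theta}.$$

*Conversely, let $T_X$ be any finite communicating transition function with $d$ actions and $p^*>1$. All of its covers share the same $p^*,\lambda,\kappa,\mu$, and the following hold.*

*(c) If $1\le p\le p^*$, then for every $C$ there is a cover with asymmetric rewards in which every symmetric policy has average loss greater than $C\|\Delta\|_p$ on every class.*

*(d) For all $\varepsilon,\rho\in(0,1]$, there is a cover with asymmetric rewards, satisfying the hypothesis of (b), in which every symmetric policy has average loss at least*

$$\frac{\varepsilon}{\kappa}\Big(\frac{\rho}{3d^2}\Big)^{1/p^*}-\frac{\varepsilon\rho}{1-\gamma}$$

*on every class, with $\kappa$ as in (b).*

*In particular, over the covers of $T_X$, the worst-case average loss of the best symmetric policy is $\Theta(\varepsilon\rho^{1/p^*})$ as $\rho\to0$.*

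**Proof:** Parts (a) and (b) combine Lemma 1 with Lemmas 5 and 6. Part (c) follows from Lemma 9 and $\|\Delta\|_p\le\|\Delta\|_{p^*}$. Part (d) is Lemma 8. Its second term is negligible as $\rho\to0$, because $p^*>1$. ■

## 6 Conclusion

The number of deviations does matter for the average loss, but in the worst case it enters only through the power $1/p^*$. This power can be very small. Suppose that the dynamics are deterministic and that the $d$ actions always lead to distinct states. Then $K=0$ and $\max I=\ln d$, so $p^*=\ln d/\ln(1/\gamma)$. With four actions and $\gamma=0.99$, this is about 138.

For general dynamics, write $p^*\ln(1/\gamma)=\max_\eta I/\big(1+K/\ln(1/\gamma)\big)$. By compactness,

$$\lim_{\gamma\to1}(1-\gamma)\,p^*=\max\{I(\eta):K(\eta)=0\}.$$

The right side is the greatest long-run rate at which actions can carry information about next states. It is a stationary form of empowerment (Klyubin et al., 2005), and it also arises as the capacity of an MDP used as a channel (Wu et al., 2025). It is positive as soon as two actions have different effects at some state, as the uniformly random policy shows. In that case $p^*$ grows in proportion to the horizon $1/(1-\gamma)$. Thus Zinkevich and Balch's use of the largest deviation can be relaxed to an $L^p$ average, but in the worst case only for $p$ at least of the order of the horizon.

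Some limits of the result should be noted. We have not matched the dependence of the constants on $\gamma$, proved lower bounds when $p^*\le1$, or treated references whose classes do not communicate.

The lower bounds also choose the group, and a particular group can behave much better. Suppose that at most $\beta(t)$ states can be reached from any state in exactly $t$ steps of MDP II. On average over a class of starting states, at most $\rho\beta(t)$ of them deviate. Lemma 1 then bounds the average loss by $2\varepsilon\rho\sum_t\gamma^t\beta(t)$. For translations of a grid of fixed dimension, this is linear in $\rho$ whatever the size of the grid. Theorem 1 shows that any improvement on the exponent $1/p^*$ must use global structure of this kind.
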